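\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\K}{\mathcal{K}}
\newcommand{\obj}{\mathit{obj}}
\newcommand{\Obj}{\mathit{Obj}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\lit}{\mathit{lit}}
\newcommand{\main}{\mathit{main}}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\val}{\mathit{val}}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\Nat}{\mathbb{N}}

\title{\bf Consequence in the $i$-Set Semantics of\\
Multi-Agent Only Knowing Is Not Recursively Axiomatizable}
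\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Lakemeyer compared three semantics for propositional multi-agent only knowing. They axiomatized one, and raised the possibility of axiomatizing the other two, the $i$-set semantics and the canonical-model semantics. We show that, with at least two agents and infinitely many primitive propositions, no recursive axiomatization of these two can cover reasoning from premises. Under the $i$-set semantics, exactly as they define it, global consequence from a single formula is not recursively enumerable. Consequence from a decidable set of formulas, local or global, is at least as hard as truth in second-order arithmetic, even if nested operators always alternate between agents. In the canonical model, local consequence from a decidable set is $\Pi^1_1$-hard. These bounds do not concern validity without premises.
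\end{abstract}

\section{Introduction}

Levesque's logic of only knowing \cite{Lev} describes an agent whose knowledge base is all that it knows. Besides the usual operator $L$, which ranges over the worlds that the agent considers possible, it has an operator $N$, which ranges over the remaining worlds. With one agent, a world is a truth assignment, and it is clear what the remaining worlds are. With several agents, a world must also say what the others believe, and there is a choice to be made.

Halpern and Lakemeyer \cite{HL} study three ways of making it. The \emph{canonical-model} approach, due to Lakemeyer \cite{Lak}, and the \emph{$i$-set} approach, based on Halpern's \cite{Hal}, both describe a possibility by the formulas without $N$ that hold in it. The $i$-set approach allows an agent to entertain any set of such possibilities, as Levesque does. Halpern and Lakemeyer prove completeness for both approaches on a fragment of the language. They show that completeness fails outside the fragment, and remark that better axioms might be found. Their third semantics is built to fit an axiom system AX$'$, for which provability is PSPACE-complete.

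Later work has mostly developed further semantics \cite{WS,BL10,AB} and added common knowledge \cite{BL15,CPB}. Non-axiomatizability is known for first-order only knowing (see \cite{HL95,BL10}). For the propositional multi-agent language, we know of no published lower bound beyond those inherited from ordinary modal logic.

Here we ask whether better axioms could capture what follows from given premises. We assume throughout that there are $n\ge2$ agents and countably infinitely many primitive propositions. Say that $\gamma$ is a \emph{global} consequence of $\Gamma$ if $\gamma$ is valid in every structure in which $\Gamma$ is valid, and a \emph{local} consequence if $\gamma$ is true at every world at which $\Gamma$ is true. Global premises model background assumptions that are true and commonly believed. For the underlying modal logic K45$_n$, both relations are decidable for finite $\Gamma$ and recursively enumerable (r.e.) for decidable $\Gamma$. We prove the following.

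\begin{itemize}
\item Under the $i$-set semantics as defined in \cite{HL}, global consequence from \emph{one} formula is $\Pi^0_1$-hard (Theorem~\ref{one}). It is therefore undecidable, and has no sound and complete recursive proof system. The proof nests $L_i$ directly inside $N_i$.
\item Under the same semantics, truth in second-order arithmetic reduces to consequence, of either kind, from a decidable set of formulas (Theorem~\ref{many}). No direct nesting of one agent's operators is needed here. Even infinitary rules do not help if they are definable in second-order arithmetic.
\item In the canonical model, local consequence from a decidable set is $\Pi^1_1$-hard (Proposition~\ref{canon}).
\end{itemize}

The proofs rest on a mismatch noticed in \cite[Proposition 4.8]{HL}: two situations can agree on all formulas without $N$ and yet disagree about what is only known. In topological terms, an agent's possibilities form an arbitrary subset of a compact space, of which another agent's possibilities record only the closure. We show that this lets formulas say that one set is dense in another, and that statements about density can simulate a counter machine with faulty counters.

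Three ingredients come from elsewhere. The description of maximal consistent sets by spaces of closed sets is standard \cite{KKV}. Faulty machines have been used for lower bounds in dynamic topological logic and in expanding products of modal logics \cite{KKWZ,GKWZ}; we use the version of Demri and Lazi\'c \cite{DL}. Asking for two sets to be dense in a common set is the idea behind the tangled closure operator \cite{FD}.

Section~\ref{review} reviews the $i$-set semantics and puts it in topological form. Section~\ref{single} treats a single premise, and Section~\ref{infinite} treats decidable sets of premises. Section~\ref{conclusion} says what is left open. Results of \cite{HL} are cited by their numbers in the arXiv version.

\section{The $i$-Set Semantics}\label{review}

Formulas are built from a countably infinite set $\Phi$ of primitive propositions using Boolean connectives and operators $L_i,N_i$ for $1\le i\le n$. A formula is \emph{basic} if it contains no $N_j$. It is \emph{$i$-objective} if it is a Boolean combination of primitive propositions and formulas $L_j\varphi$, $N_j\varphi$ with $j\ne i$. We call a formula \emph{alternating} if, for every $j$, each occurrence of $L_j$ or $N_j$ has a $j$-objective argument. By the usual normal form for K45$_n$, every $i$-objective basic formula is equivalent to an alternating one.

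A \emph{structure} $M$ is a Kripke structure whose relations $\K_1,\dots,\K_n$ are transitive and Euclidean. A \emph{situation} $s$ is a structure with a distinguished world. We write $\obj_i(s)$ for the set of $i$-objective basic formulas true at $s$. Sets of this form are the \emph{$i$-sets}. We write $\Obj_i(s)$ for the set of all $\obj_i(s')$ with $s'$ accessible from $s$ by $\K_i$. The connectives and the $L_i$ have their usual meaning, and the clause for $N_i$ is that of \cite[Section 4]{HL}:
\[
\begin{array}{l}
s\models' N_i\varphi\ \text{ iff }\ s'\models'\varphi\text{ for every situation $s'$, in any structure,}\\
\qquad\text{with }\Obj_i(s')=\Obj_i(s)\text{ and }\obj_i(s')\notin\Obj_i(s).
\end{array}
\]
We write $\Gamma\models'_g\gamma$ and $\Gamma\models'_l\gamma$ for global and local consequence under this semantics. Global consequence is the analogue of the relation used in \cite[Section 6.2]{HL} to define stable sets.

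\subsection{States and Trees}

Let $X_i$ be the set of $i$-sets, which we also call \emph{states of sort $i$}. Give it the topology generated by the sets $[\beta]=\{x:\beta\in x\}$, for $i$-objective basic $\beta$. This space is compact and metrizable, and the $[\beta]$ are exactly its clopen sets. Since $\Phi$ is infinite, every nonempty open set is uncountable.

For $x\in X_i$ and $j\ne i$, let $K_j(x)\subseteq X_j$ be the intersection of the sets $[\beta]$ such that $\beta$ is $j$-objective and $L_j\beta\in x$. Such an $L_j\beta$ holds at $s$ iff $\Obj_j(s)\subseteq[\beta]$. Hence
\begin{equation}\label{closure}
K_j(\obj_i(s))\text{ is the closure of }\Obj_j(s).
\end{equation}

We build our structures from trees. Each node of a \emph{tree} carries a truth assignment and a sort in $\{1,\dots,n\}$, different from the sort of its parent. Children of sort $j$ are \emph{$j$-children}. If $u$ is not of sort $j$, then $\K_j(u)$ is the set of $j$-children of $u$. If $u$ is of sort $j$, then $\K_j(u)$ is the set of $j$-children of its parent, or is empty if $u$ is the root. These relations are transitive and Euclidean.

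The truth of $N_j\varphi$ depends only on $\Obj_j$, so generated substructures and bounded morphisms preserve all formulas. This has two consequences. First, the $i$-objective formulas true at a node of sort $i$ depend only on the subtree at that node. Second, for each situation $s$ there is a tree whose root has sort $i$ and satisfies the same $i$-objective formulas as $s$. To get it, unravel $s$ along the paths in which consecutive steps use different agents and the first step does not use $i$.

\begin{definition}
A \emph{realization} of $x$ is a tree in which each node $u$ is labeled by a state $h(u)$ of its own sort, such that the root has label $x$, each $u$ has the truth assignment given by $h(u)$, and, for each $j$ other than the sort of $u$, the labels of the $j$-children of $u$ form a dense subset of $K_j(h(u))$.
\end{definition}

Choosing countable dense subsets recursively shows that every state has a countable realization. A realization remains one if we attach, below a node $u$, further realizations of points of $K_j(h(u))$.

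Let $H(X_j)$ be the space of closed subsets of $X_j$, including $\emptyset$. Its topology is generated by the sets $\{K:K\subseteq[\beta]\}$ and their complements.

\begin{lemma}\label{states}
(a) In a realization, $\obj_i(u)=h(u)$ for each node $u$ of sort $i$.

(b) The map sending $x$ to its truth assignment together with the sets $K_j(x)$ is a homeomorphism from $X_i$ onto $2^\Phi\times\prod_{j\ne i}H(X_j)$.
\end{lemma}

\begin{proof}
For (a), use induction on alternating basic formulas. For $j\ne i$, the formula $L_j\beta$ holds at $u$ iff the labels of the $j$-children of $u$ lie in $[\beta]$. By density, this holds iff $K_j(h(u))\subseteq[\beta]$, that is, iff $L_j\beta\in h(u)$.

The map in (b) is injective by the normal form. It is continuous because $K_j(x)\subseteq[\beta]$ iff $x\in[L_j\beta]$. To see that it is onto, attach realizations of all points of the given closed sets to a new root and use (\ref{closure}). A continuous bijection between compact Hausdorff spaces is a homeomorphism.
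\end{proof}

It follows that the relation $y\in K_j(x)$ is closed, and that $\{x:K_j(x)\cap U\ne\emptyset\}$ is open whenever $U$ is open.

\subsection{Two Derived Operators}

Our constructions move back and forth between agents 1 and 2, so we suppress the indices. An expression can be \emph{read at sort $i$}, for $i\in\{1,2\}$, to give an $i$-objective formula. With $j=3-i$, and with $\theta$ read at sort $j$, we put
\[
\Box\theta=L_j\theta,\qquad \Diamond\theta=\neg L_j\neg\theta,\qquad
\A\theta=N_j\neg\theta,\qquad \R\theta=\neg N_j\neg L_j\theta .
\]
At sort $i$, the \emph{state} of $s$ is $\obj_i(s)$, and $\Obj(s)$, $K(x)$, $X$ and ``child'' stand for $\Obj_j(s)$, $K_j(x)$, $X_j$ and ``$j$-child''. When we build a realization, any children needed for agents other than 1 and 2 are supplied by countably many countable realizations.

Let $P(\theta)$ be the set of states of situations satisfying $\theta$. By unravelling, $x\in P(\theta)$ iff some realization of $x$ satisfies $\theta$ at its root. We have $P(\theta\vee\theta')=P(\theta)\cup P(\theta')$, and $P(\beta)=[\beta]$ for basic $\beta$. In general, however, $P(\theta)$ and $P(\neg\theta)$ may overlap.

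\begin{lemma}\label{ops}
(a) $s\models'\A\theta$ iff $P(\theta)\subseteq\Obj(s)$.

(b) $s\models'\R\theta$ iff $\Obj(s)\subseteq P(\theta)$ and $\Obj(s)\ne X$.

(c) Suppose that $\tau$ is propositional and $\tau\rimp\theta$ is valid. Then
$x\in P(\A\tau\wedge\Box\theta\wedge\Diamond\theta_1\wedge\dots\wedge\Diamond\theta_m)$
iff $[\tau]\subseteq K(x)$, the set $P(\theta)\cap K(x)$ is dense in $K(x)$, and $K(x)$ meets each $P(\theta\wedge\theta_k)$.
\end{lemma}

\begin{proof}
Take a tree $T$ and a family $\mathcal T$ of trees, all with roots of sort $j$. In their disjoint union, make every root in $\mathcal T$ $j$-accessible from every root in $\mathcal T$ and from the root of $T$. All roots keep their $j$-objective formulas. Let $s'$ be the resulting situation at the root of $T$. If $\mathcal T$ consists of realizations of the points of $\Obj(s)$, then $\Obj(s')=\Obj(s)$.

For (a), a situation witnessing the failure of $N_j\neg\theta$ gives a point of $P(\theta)\setminus\Obj(s)$. Conversely, given such a point, let $T$ realize it and satisfy $\theta$. Then $s'$ is a witness.

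For (b), a situation witnessing the failure of $N_j\neg L_j\theta$ gives both conditions. Conversely, let $T$ realize a point outside $\Obj(s)$, and choose the members of $\mathcal T$ to satisfy $\theta$. Again $s'$ is a witness.

In (c), necessity follows from (a) and (\ref{closure}). For sufficiency, give the root a child satisfying $\theta$ for every point of $P(\theta)\cap K(x)$, a set that includes $[\tau]$. For each $k$, add a child that satisfies $\theta\wedge\theta_k$ and has its state in $K(x)$.
\end{proof}

Since $\A\,\false$ and $\Box\,\true$ are valid, (c) also covers formulas in which the first or second conjunct is absent. In particular, $P(\Box\theta)$ consists of the $x$ such that $P(\theta)\cap K(x)$ is dense in $K(x)$.

\section{Consequences of a Single Formula}\label{single}

\begin{theorem}\label{one}
If $n\ge2$ and $\Phi$ is countably infinite, then the set of pairs $(\alpha,\gamma)$ with $\alpha\models'_g\gamma$ is $\Pi^0_1$-hard, and hence not r.e.
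\end{theorem}

The idea is to regard a state as a purported proof that a machine has a certain kind of infinite run. We write a formula $\rho$ saying that the agent considers every state possible, and that each purported proof is marked as faulty. The marks are formulas of the form $\A q$, which can be made true or false without changing the state. The premise $\alpha$ says that each mark is backed by a visible fault or by another mark one level down. A structure validating $\alpha$ and satisfying $\rho$ then exists exactly when no purported proof is correct.

\subsection{Counter Machines}

A \emph{machine} has finitely many locations, one of them initial, finitely many counters with values in $\Nat$, and a finite set $\Delta$ of transitions. Each transition has a source location, a target location and an instruction. The instruction is an increment, a decrement or a zero test of some counter, or else a \emph{tick}, which does nothing. A zero test can be executed only if the counter is zero. The one unusual rule is that a decrement can always be executed; a counter that is zero stays zero. A \emph{run} is a sequence of transitions executable from the initial location with all counters zero. We require that all transitions leaving the initial location be ticks. The machine is \emph{recurrent} if some run has infinitely many ticks.

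\begin{lemma}\label{machines}
(a) The set of recurrent machines is $\Pi^0_1$-hard.

(b) A machine that has runs with arbitrarily many ticks is recurrent.
\end{lemma}

\begin{proof}
Demri and Lazi\'c \cite[Theorem 2.9(b)]{DL} consider ordinary counter automata whose counters may increase spontaneously at any time. They show that it is $\Pi^0_1$-complete whether such an automaton has a run visiting accepting locations infinitely often. A sequence of transitions is executable in their sense iff it is executable in ours. Indeed, our execution is the one in which a counter increases only when a decrement requires it, and its counter values are lower bounds for those of any other execution. To obtain (a), split each accepting location into two joined by a tick, and add an initial tick.

For (b), let $V_m$ be the set of configurations from which a sequence with $m$ ticks can be executed. These sets decrease with $m$ and are closed under lowering counters. By Dickson's lemma, $V_m=V_{m+1}$ for some $m$. From any configuration in $V_m$ we can therefore execute a sequence that contains a tick and ends in $V_m$. The initial configuration lies in $V_m$, so the machine is recurrent.
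\end{proof}

Fix a machine. Its \emph{monitor} is a deterministic finite automaton that reads pairs $(\delta,e)\in\Delta\times\{0,1\}$. A \emph{mode} of the monitor consists of a location, one bit for each counter, and a tick bit. On reading $(\delta,e)$, the monitor applies the first applicable rule below.
\begin{enumerate}
\item If the source of $\delta$ is not the current location, or $\delta$ tests a counter whose bit is 1, it stops and \emph{rejects}.
\item If $\delta$ is a tick and $e=0$, it stops. It \emph{accepts} if the tick bit is 0, and rejects otherwise.
\item It moves to the target of $\delta$. If $\delta$ increments or decrements a counter, it adds $e$ modulo 2 to that counter's bit. If $\delta$ is a tick, it flips the tick bit.
\end{enumerate}
Let $Q$ be the set of modes. For $b\in\{0,1\}$, let $\iota_b$ be the mode with the initial location, all counter bits 0, and tick bit $b$.

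\subsection{The Formulas}

Choose consistent, pairwise exclusive propositional formulas, which we call \emph{tags}: one for each $\delta\in\Delta$, one for each $q\in Q$, and five more, $t,t',z,c_0,c_1$. We identify transitions and modes with their tags. Let $\main$, $\inc$ and $\tick$ be the disjunctions of all transitions, all increments and all ticks, respectively. A state in $[\main]$ is \emph{main}, and we call it an increment or a tick according to its tag.

Call $x$ \emph{full} if $[t]\subseteq K(x)$. The full states form the set $P(\A t)$. This set is closed, since $x$ is full iff $K(x)$ meets every nonempty clopen subset of $[t]$. Call $x$ \emph{lit} if $K(x)$ misses $[z]$ and contains a point of $[t']$ that is not full. The lit states form an open set. Define
\[
\lit=\Box\neg z\wedge\neg\R(t'\rimp\A t).
\]
A situation $s$ satisfies $\lit$ iff its state is lit. To see this, note that $\Box\neg z$ implies $\Obj(s)\ne X$. The second conjunct then says that $\Obj(s)$ is not contained in the closed set $[\neg t']\cup P(\A t)$, and (\ref{closure}) applies.

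A main state is \emph{lazy} unless it is a lit increment. A state $x$ is \emph{proper} if
\begin{description}
\item[P1.] $K(x)$ misses $[z]$ and includes $[q]$ for every $q\in Q$;
\item[P2.] every neighborhood of an increment in $K(x)$ contains a lit increment in $K(x)$;
\item[P3.] $K(x)$ contains a lazy state.
\end{description}
Put
\[
\pi_1=\A\Big(\bigvee_{q\in Q}q\Big)\wedge\Box(\neg z\wedge(\inc\rimp\lit)),
\qquad
\pi_2=\Diamond(\main\wedge\neg(\inc\wedge\lit)).
\]
By Lemma~\ref{ops}(c), P1 and P2 together define $P(\pi_1)$, and P3 defines $P(\pi_2)$.

Write $\lit^1$ for $\lit$ and $\lit^0$ for $\neg\lit$. Let $\nu(q,\delta,e)$ be $\true$ if the monitor in mode $q$ rejects on reading $(\delta,e)$, $\false$ if it accepts, and $\A q'$ if it moves to mode $q'$. Define
\[
\nxt_q=\neg\R(\main\rimp\pi_1)\ \vee\ \neg\R(\main\rimp\pi_2)\ \vee\
\bigvee_{\delta,e}\Diamond(\delta\wedge\lit^e\wedge\nu(q,\delta,e)).
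\]
The premise $\alpha$ is the conjunction of the formulas $\A q\rimp\nxt_q$ for $q\in Q$, each read at both sorts. Finally, let
\begin{gather*}
\mu_b=\Diamond(c_b\wedge\lit\wedge\A t),\qquad
\eta_b=\pi_1\wedge\Diamond\tick\wedge\mu_b,\\
\rho=\A\,\true\wedge\Box\Big((\Diamond\Diamond\true\wedge\R\Box\eta_0\wedge\R\Box\eta_1)
\rimp\Diamond\Diamond\bigvee_{b=0,1}(\mu_b\wedge\A\iota_b)\Big),
\end{gather*}
where $\rho$ is read at sort 2. By Lemma~\ref{ops}(c), $x\in P(\mu_b)$ iff $K(x)$ contains a lit, full state with tag $c_b$. Moreover, $P(\eta_b)=P(\pi_1)\cap[\Diamond\tick]\cap P(\mu_b)$. Ticks are lazy, so every state in $P(\eta_b)$ is proper.

The formulas $\alpha$ and $\rho$ can be computed from the machine. We shall show that $\alpha\models'_g\neg\rho$ iff the machine is recurrent.

\subsection{Correctness of the Reduction}

A \emph{path} from $y_0$ is a finite or infinite sequence $y_1,y_2,\dots$ of main states with $y_k\in K(y_{k-1})$. The monitor reads a main state as the pair $(\delta,e)$, where $\delta$ is its tag and $e=1$ iff it is lit.

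\begin{definition}
The pair $(y,q)$ is \emph{good} if $y$ is proper and the monitor, started in mode $q$ on any path from $y$, reads only proper states, does not reject, and does not run forever.
\end{definition}

For proper $y$, this definition unfolds as follows.
\begin{itemize}
\item[($*$)] $(y,q)$ is good iff every main $y'\in K(y)$ is proper and either is accepted in mode $q$ or leads to a mode $q'$ such that $(y',q')$ is good.
\end{itemize}

We need three lemmas. The first shows that $\alpha$ allows the mark $\A q$ on a proper state $y$ exactly when $(y,q)$ is not good.

\begin{lemma}\label{marks}
(a) If $\alpha$ is valid in $M$ and $(y,q)$ is good, then no world of $M$ with state $y$ satisfies $\A q$.

(b) If $y$ is proper and $(y,q)$ is not good, then $y$ has a realization in which $\alpha$ is valid and whose root satisfies $\A q$.
\end{lemma}

\begin{proof}
For (a), suppose that $s$ has state $y$ and satisfies $\A q$. Then it satisfies $\nxt_q$. We have $\Obj(s)\ne X$ by P1, and all main states in $\Obj(s)$ are proper by ($*$). By Lemma~\ref{ops}(b), the first two disjuncts of $\nxt_q$ are false. So some accessible world, with state $y'\in K(y)$, satisfies $\delta\wedge\lit^e\wedge\nu(q,\delta,e)$ for some $\delta,e$. The monitor does not accept $y'$, since $\nu(q,\delta,e)$ is not $\false$. By ($*$), it moves to a mode $q'$ with $(y',q')$ good, and the accessible world satisfies $\A q'$. Repeating this step yields a path from $y$ on which the monitor runs forever, a contradiction.

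For (b), start with $(y_0,q_0)=(y,q)$. Given a proper $y_k$ with $(y_k,q_k)$ not good, choose a main $y_{k+1}\in K(y_k)$ that violates ($*$). If $y_{k+1}$ is improper or is rejected, stop. Otherwise it leads to a mode $q_{k+1}$ with $(y_{k+1},q_{k+1})$ not good, and we continue.

Take a countable realization of each $y_k$, with root $u_k$, and make $u_{k+1}$ an additional child of $u_k$. Whenever $q_k$ is defined, also attach below $u_k$ countable realizations of all points of $[q_k]$. By P1, the result is a realization of $y$. Whenever $q_k$ is defined, $u_k$ satisfies $\A q_k$, and its child $u_{k+1}$ makes a disjunct of $\nxt_{q_k}$ true.

The truth of a conjunct $\A q'\rimp\nxt_{q'}$ of $\alpha$ depends only on the set of accessible worlds, which in a tree is empty or consists of the children of one sort of some node. Also, $\A q'$ is false unless uncountably many of those worlds have tag $q'$. So it suffices to check $\nxt_{q'}$ at nodes with uncountably many children tagged $q'$. These are the $u_k$ with $q_k=q'$.
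\end{proof}

The next lemma turns a recurrent run into a correct proof. Each decrement will copy the bit of an earlier increment, so that lit positions occur in pairs.

\begin{lemma}\label{build}
If the machine is recurrent, there is a nonempty closed $C\subseteq X_1$ such that, for $b=0,1$, the set $P(\eta_b)\cap C$ is dense in $C$, and $(y,\iota_b)$ is good for every $y\in P(\mu_b)\cap C$.
\end{lemma}

\begin{proof}
Let $\Omega=\Nat\cup\{\infty\}$ be the one-point compactification of $\Nat$, and let $Z_l=2^\Nat\times\Omega^l$. For a tag $\tau$ and a closed set $F$, let $\langle\tau,F\rangle$ be the state $x$ that has a fixed truth assignment satisfying $\tau$, has $K(x)=F$, and has empty sets for the remaining agents. By Lemma~\ref{states}(b), it exists and depends continuously on $F$. Sorts are determined by context.

Let $V$ be an open subset of some $Z_l$. Write it as a disjoint union of clopen sets $V^1,V^2,\dots$, and fix a dense sequence $d_1,d_2,\dots$ in $[t]$. Define
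\[
F_V(v)=\begin{cases}\{d_1,\dots,d_k\}&\text{if }v\in V^k,\\ [t]&\text{if }v\notin V,\end{cases}
\qquad\qquad
\lambda_V(v)=\langle t',F_V(v)\rangle .
\]
Both maps are continuous, because $\{d_1,\dots,d_k\}$ converges to $[t]$. The state $\lambda_V(v)$ is full iff $v\notin V$.

Now fix a run $\delta_1\delta_2\cdots$ with infinitely many ticks. Match each decrement of a positive counter with an earlier, so far unmatched, increment of that counter. When a counter is tested, all its earlier increments have been matched. For $l\ge1$, let $U_l$ be the open set of those $(\zeta,k_1,\dots,k_l)\in Z_l$ for which one of the following holds:
\begin{itemize}
\item $\delta_l$ is an increment and $k_l<\infty$;
\item $\delta_l$ is a decrement matched with position $a$, and $k_a<\infty$;
\item $\delta_l$ is the $m$th tick and $\zeta$ has at least $m$ ones.
\end{itemize}
Let $D_b=\{\zeta_{b,0},\zeta_{b,1},\dots\}$ consist of the sequences whose number of ones is finite and has parity $b$. It is dense in $2^\Nat$. In $Z_1$, consider the open sets $W=\{(\zeta,k):k<\infty\}$ and $W_b=\{(\zeta,k)\in W:\zeta\ne\zeta_{b,k}\}$, and put
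\[
e_b(\zeta,k)=\big\langle c_b,\ \{\lambda_W(\zeta,k)\}\cup F_{W_b}(\zeta,k)\big\rangle .
\]
This state is both lit and full iff $k<\infty$ and $\zeta=\zeta_{b,k}$. Define
\[
E_0(\zeta)=\bigcup_{q\in Q}[q]\cup\{e_b(\zeta,k):b\in\{0,1\},\,k\in\Omega\},\qquad
E_l(v)=\bigcup_{q\in Q}[q]\cup\{\lambda_{U_l}(v)\}\quad(l\ge1).
\]
Since $\Omega$ is compact, $\{v:(v,k)\in U\text{ for all }k\}$ is clopen whenever $U\subseteq Z_{l+1}$ is clopen. In particular, $E_0$, like the other $E_l$, is a continuous map into $H(X)$.

Form trees with roots $\zeta\in Z_0$, of sort 1, as follows. A node $v\in Z_l$ has the fixed truth assignment for $\delta_l$, or for $z$ if $l=0$. Its children are the nodes $(v,k)$ with $k\in\Omega$, together with realizations of the points of $E_l(v)$. It has no children for the remaining agents. Let $h_l(v)$ be the state of $v$. Induction on alternating basic $\beta$, for all $l$ at once, shows that $h_l^{-1}[\beta]$ is clopen: $\Box\beta$ holds at $v$ iff $E_l(v)\subseteq[\beta]$ and $h_{l+1}(v,k)\in[\beta]$ for all $k$. So each $h_l$ is continuous. By compactness and (\ref{closure}),
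\[
K(h_l(v))=E_l(v)\cup\{h_{l+1}(v,k):k\in\Omega\}.
\]

For $l\ge1$, it follows that $h_l(v)$ is lit iff $v\in U_l$. Every $h_l(v)$, $l\ge0$, is proper. Indeed, P1 is clear, $h_{l+1}(v,\infty)$ is lazy, and if it is an increment then it is the limit of the lit increments $h_{l+1}(v,k)$, $k<\infty$. Also, $h_0(\zeta)\in P(\mu_b)$ iff $\zeta\in D_b$. In that case $h_0(\zeta)\in P(\eta_b)$, because $\delta_1$ is a tick. Thus $C=h_0(Z_0)$ has the required density properties.

Finally, suppose that $\zeta\in D_b$ has $m$ ones. Every path from $h_0(\zeta)$ has the form $h_1(\zeta,k_1),h_2(\zeta,k_1,k_2),\dots$, so its tags follow the run. When a counter is tested, its lit increments and decrements so far form matched pairs, and its bit is 0. The first $m$ ticks are lit and the next is not. Started in $\iota_b$, the monitor accepts on reaching that tick, since $b+m$ is even. Hence $(h_0(\zeta),\iota_b)$ is good.
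\end{proof}

The third lemma is the converse. The monitor checks only parities, but the openness of the set of lit states turns these checks into inequalities between counts.

\begin{lemma}\label{extract}
Suppose that a nonempty set $C\subseteq X_1$ has dense subsets $C_0$ and $C_1$ such that $(y,\iota_b)$ is good for all $y\in C_b$. Then the machine is recurrent.
\end{lemma}

\begin{proof}
Let $y_0\in C_b$. Using P3, choose lazy states $y_1,y_2,\dots$ forming a path from $y_0$, for as long as the monitor started in $\iota_b$ keeps running. By goodness, we obtain an accepted path $y_1,\dots,y_\ell$, with tags $\delta_1,\dots,\delta_\ell$, say. We first show that these tags form a run.

The locations are right, since the monitor does not reject. Suppose that $\delta_r$ is the first zero test that cannot be executed, and that it tests counter $\kappa$. Going back to the last time that $\kappa$ was zero, we find an interval $I=\{a,\dots,r-1\}$ containing more increments than decrements of $\kappa$. We modify the path $y_1,\dots,y_r$ once for each of these increments, working from right to left. Each modification preserves the tags and keeps lit positions lit.

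Let $p$ be the next increment to be treated. The current path agrees with the original one up to and including position $p$, so position $p$ is unlit. Consider the set of states $v_p$ that begin a sequence $v_p,\dots,v_r$, with $v_{k+1}\in K(v_k)$, which has tags $\delta_p,\dots,\delta_r$ and is lit wherever the current path is. This set contains $y_p$, and it is open by the remark following Lemma~\ref{states}. By P2 for $y_{p-1}$, it contains a lit point of $K(y_{p-1})$. Replace the tail of the current path by the corresponding sequence.

All ticks on the old and new paths are lit, and neither path is rejected. So on both the monitor reaches position $r$ with the bit of $\kappa$ equal to 0. Position $p$ has become lit, and therefore so has another increment or decrement of $\kappa$ between $p$ and $r$. The increments of $\kappa$ after $p$ were already lit, so this position is a decrement. It stays lit from then on. Thus distinct increments of $\kappa$ in $I$ yield distinct decrements of $\kappa$ in $I$, contrary to the choice of $I$. So $\delta_1\cdots\delta_\ell$ is a run.

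For $y\in C_0\cup C_1$, let $m(y)$ be the least number of lit ticks on a finite path from $y$ that ends in an unlit tick. We have just seen that there is such a path, and that the machine has a run with more than $m(y)$ ticks. A path attaining the minimum can be cut at its first unlit tick, where the monitor must accept. Hence $m(y)$ has parity $b$ for $y\in C_b$.

We claim that $m(y')\ge m(y)$ for all $y'\in C_0\cup C_1$ sufficiently close to $y$. Otherwise there are states converging to $y$, each with a path that ends in an unlit tick and has fewer than $m(y)$ other ticks. By compactness, pass to a subsequence along which the lengths are constant or tend to infinity, and the paths converge at each position. The limit is a path from $y$, since the relation $v'\in K(v)$ is closed and tags are clopen. If the limit is finite, it ends in an unlit tick, because the unlit states form a closed set, and it has fewer than $m(y)$ other ticks. If it is infinite, it has fewer than $m(y)$ ticks altogether. By goodness some prefix of it is accepted, and that prefix ends in an unlit tick. Both cases contradict the definition of $m(y)$, which proves the claim.

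Every neighborhood of a point $y\in C_b$ meets $C_{1-b}$. By the claim and the difference in parity, some $y'\in C_{1-b}$ has $m(y')>m(y)$. So $m$ is unbounded, and Lemma~\ref{machines}(b) applies.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{one}]
By Lemma~\ref{machines}(a), it suffices to show that $\alpha\models'_g\neg\rho$ iff the machine is recurrent.

Suppose that the machine is recurrent, and that $\rho$ holds at a world of a structure in which $\alpha$ is valid. Take $C$ from Lemma~\ref{build}, and choose $x\in X_2$ and $w\in X_1$ with $K(x)=C$ and $K(w)=\{x\}$. Because of the conjunct $\A\,\true$, some accessible world $s$ has state $w$. Then $\Obj(s)=\{x\}$. Since $C\ne\emptyset$ and $x$ lies in both sets $P(\Box\eta_b)$, the antecedent of the implication in $\rho$ holds at $s$. Hence some world with state $y\in C$ satisfies $\mu_b\wedge\A\iota_b$, for some $b$. Then $y\in P(\mu_b)$, so $(y,\iota_b)$ is good, contradicting Lemma~\ref{marks}(a).

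Now suppose that the machine is not recurrent. For each $w\in X_1$, take a countable realization of $w$. If its root falsifies the antecedent in $\rho$, leave it as it is. Otherwise the root has a child $u$ whose state $x$ lies in both sets $P(\Box\eta_b)$ and has $K(x)\ne\emptyset$. By Lemma~\ref{extract}, there are $b$ and $y\in K(x)\cap P(\eta_b)$ such that $(y,\iota_b)$ is not good. Attach below $u$ the realization of $y$ given by Lemma~\ref{marks}(b). We must also make its root satisfy $\mu_b$. To do so, add as a child a countable realization of a lit, full point of $K(y)\cap[c_b]$, and attach below that child countable realizations of all points of $[t]$. No state changes, and adding a child to a node preserves each disjunct of $\nxt_{\iota_b}$ there. The root of the realization of $w$ now satisfies the consequent in $\rho$.

Place all these trees below a new root of sort 2. It satisfies $\rho$. Apart from the nodes handled in Lemma~\ref{marks}(b), it is the only node with uncountably many children tagged by a mode. At this root $\Obj=X$, so every formula $\R\theta$ is false and every $\nxt_q$ is true. Thus $\alpha$ is valid in the tree, and $\alpha\not\models'_g\neg\rho$.
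\end{proof}

\subsection{Discussion}\label{nesting}

Theorem~\ref{one} also applies to validity once common belief is available. Add an operator $\mathsf C$ that quantifies over all reachable worlds, leaving $i$-sets and the clause for $N_i$ unchanged. Passing to generated substructures shows that $\alpha\models'_g\gamma$ iff $(\alpha\wedge\mathsf C\alpha)\rimp\gamma$ is valid. So validity in the extended language is not r.e.

The operator $\R$ depends on a feature of the definition in \cite{HL}: the clause for $N_i$ fixes $\Obj_i$, but not the nonbasic formulas true at the accessible worlds. This kind of nesting occurs naturally, for instance in the default about what another agent only knows at the end of \cite[Example 6.1]{HL}. It also causes some instances of their introspection axiom {\bf A4}$_n$ to fail. Suppose that agent 1 considers just one world possible, and that $N_2\false$ holds there. A countable realization of the same 1-set falsifies $N_2\false$. So $L_1N_2\false$ is true and $N_1L_1N_2\false$ is false, and the soundness statement \cite[Theorem 4.3]{HL} has to exclude such instances. We have not used that statement.

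One might therefore want to amend the clause for $N_i$ when its argument is not $i$-objective. We do not claim Theorem~\ref{one} for an amended semantics. The lower bound of the next section applies $N_i$ only to $i$-objective formulas, and so does not depend on this feature.

\section{Consequences of a Decidable Set}\label{infinite}

\begin{theorem}\label{many}
Let $n\ge2$ and let $\Phi$ be countably infinite. There is an alternating formula $\gamma$ with the following property. From a sentence $\sigma$ of second-order arithmetic one can compute a decision procedure for a set $\Gamma_\sigma$ of alternating formulas such that
\[
\sigma\text{ is true}\quad\text{iff}\quad\Gamma_\sigma\models'_g\gamma\quad\text{iff}\quad\Gamma_\sigma\models'_l\gamma .
\]
\end{theorem}

Universal quantification over subsets of $\Nat$ is readily available, since $\A$ can force every truth assignment to be considered possible. For existential quantification, we make a situation choose a function $f:\Nat\to\Nat$.

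Take three tags $a,g,r$ and primitive propositions $p_0,p_1,\dots$ that do not occur in them. Let $g_k=g\wedge\neg p_0\wedge\dots\wedge\neg p_{k-1}\wedge p_k$. By Lemma~\ref{ops}(c), $P(\A\,\true)=\{x:K(x)=X\}$. We partition its complement into clopen sets. Let $\chi_0,\chi_1,\dots$ list the consistent alternating basic formulas of the appropriate sort. The formulas
\[
\Diamond\chi_0\wedge\dots\wedge\Diamond\chi_{m-1}\wedge\Box\neg\chi_m\qquad(m\in\Nat)
\]
are pairwise exclusive, and a state $x$ contains one of them iff $K(x)\ne X$. Infinitely many are consistent, because a finite set can meet any given finite number of the $[\chi_m]$. List the consistent ones as $\beta_0,\beta_1,\dots$. All of this is effective, since K45$_n$ is decidable \cite{HM}. Each $g_k\wedge\beta_m$ is consistent by Lemma~\ref{states}(b). Define
\[
\Lambda=\{\A(g_k\wedge\A\,\true)\wedge\neg\A g_k:k\in\Nat\},\qquad
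\val_{k,m}=\neg\A(g_k\wedge\beta_m)\wedge\bigwedge_{m'<m}\A(g_k\wedge\beta_{m'}).
\]
A situation \emph{codes} $f$ if it satisfies $\val_{k,f(k)}$ for all $k$.

\begin{lemma}\label{code}
(a) A situation satisfying $\Lambda$ codes exactly one function.

(b) For each $f:\Nat\to\Nat$ there is a dense subset $G_f$ of $[g]$ such that every $s$ with $\Obj(s)\cap[g]=G_f$ satisfies $\Lambda$ and codes $f$.
\end{lemma}

\begin{proof}
If $s$ satisfies $\Lambda$, then for each $k$ the set $\Obj(s)$ omits a point of $[g_k]$, and that point lies outside $P(\A\,\true)$. So $\Obj(s)$ omits a point of some $[g_k\wedge\beta_m]$, and $\val_{k,m}$ holds precisely for the least such $m$. For (b), remove from $[g]$ one point of each set $[g_k\wedge\beta_{f(k)}]$. What remains is dense, because nonempty open sets are uncountable. Now apply Lemma~\ref{ops}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{many}]
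By Kleene's normal form (see \cite[Chapter 16]{Rog}), we can effectively write $\neg\sigma$ as
\begin{equation}\label{nf}
\forall\xi_1\exists f_1\cdots\forall\xi_d\exists f_d\,\forall k\;
T(\xi_1{\restriction}k,f_1{\restriction}k,\dots,\xi_d{\restriction}k,f_d{\restriction}k),
\end{equation}
where $\xi_l$ ranges over $2^\Nat$, $f_l$ ranges over $\Nat^\Nat$, and $T$ is decidable. The \emph{assignment} of a world or state is the sequence of truth values that it gives to $p_0,p_1,\dots$.

Let $\varphi_{d+1}=\false$, and for $1\le l\le d$ let
\[
\varphi_l=a\wedge\Box(g\vee\varphi_{l+1})\wedge\A(g\vee\varphi_{l+1}).
\]
Thus $\varphi_l$ says that $a$ holds and the next agent only knows $g\vee\varphi_{l+1}$. We have
\begin{equation}\label{phi}
P(\varphi_l)=\{x\in[a]:K(x)\text{ is the closure of }[g]\cup P(\varphi_{l+1})\}.
\end{equation}
Indeed, $\varphi_l$ forces $\Obj(s)=[g]\cup P(\varphi_{l+1})$. Conversely, a state on the right has a realization with one child satisfying $g\vee\varphi_{l+1}$ for each point of that set. By Lemma~\ref{states}(b), $P(\varphi_l)$ contains states with every assignment.

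Write $\Box_a\theta$ for $\Box(a\rimp\theta)$. Let $\Theta$ consist of the following formulas, read at sort 2:
\begin{enumerate}
\item[(i)] $\Box_a^{\,l}\A\varphi_{l+1}$, for $0\le l<d$;
\item[(ii)] $\Box_a^{\,l}\theta$, for $1\le l\le d$ and $\theta\in\Lambda$;
\item[(iii)] $\neg\Diamond(a\wedge\psi_1\wedge\Diamond(a\wedge\psi_2\wedge\dots\wedge\Diamond(a\wedge\psi_d)\cdots))$, for each tuple $(u_1,v_1,\dots,u_d,v_d)$ of sequences of a common length $k$ at which $T$ is false. Here $\psi_l$ says that $p_0,\dots,p_{k-1}$ have the truth values $u_l$ and that $\val_{k',v_l(k')}$ holds for all $k'<k$.
\end{enumerate}
Put $\Gamma_\sigma=\{\A r\rimp\theta:\theta\in\Theta\}$ and $\gamma=\neg\A r$, again at sort 2. These formulas are alternating. The set $\Gamma_\sigma$ is decidable, uniformly in $\sigma$, since the length of each member bounds all the numbers from which it is built.

If either consequence relation fails, some situation satisfies $\Gamma_\sigma$ and $\A r$, and hence $\Theta$. Given $\xi_1$, (i) provides an accessible world with tag $a$ and assignment $\xi_1$. By (ii) and Lemma~\ref{code}(a), this world codes some $f_1$. Given $\xi_2$, we move in the same way from that world to one with assignment $\xi_2$ that codes some $f_2$, and so on. By (iii), $T$ holds of all initial segments of the resulting tuple. So (\ref{nf}) is true and $\sigma$ is false.

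Conversely, suppose that (\ref{nf}) is true, and fix Skolem functions giving $f_l$ in terms of $\xi_1,\dots,\xi_l$. We build a tree. Below its root we place countable realizations of all points of $[r]$, and one \emph{level-1 node} labeled by each point of $P(\varphi_1)$. Consider a level-$l$ node, and let $\xi_1,\dots,\xi_l$ be the assignments on the branch down to it. Below it we place one level-$(l+1)$ node for each point of $P(\varphi_{l+1})$, and countable realizations of all points of $G_{f_l}$. By (\ref{phi}) and the density of $G_{f_l}$, the subtrees at the level-1 nodes are realizations.

The root satisfies (i) by Lemma~\ref{ops}(a), (ii) by Lemma~\ref{code}(b), and (iii) by the choice of Skolem functions. It also satisfies $\A r$. No other node has uncountably many children tagged $r$. So $\A r$, which is $N_1\neg r$, holds only at worlds with the same 1-accessible worlds as the root, and these worlds agree with the root on $\Theta$. Hence $\Gamma_\sigma$ is valid in the tree while $\gamma$ fails at its root, and both consequence relations fail.
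\end{proof}

\begin{corollary}
Let $n\ge2$ and let $\Phi$ be countably infinite.

(a) Consider a proof system whose derivations are countable well-founded trees of formulas, and whose axioms and rule instances form sets definable in second-order arithmetic. It cannot be sound and complete for $\models'_g$, or for $\models'_l$, on decidable sets of alternating premises.

(b) One can exhibit a decidable set of alternating formulas that, provably in ZFC, is satisfiable under $\models'$ iff there is a nonconstructible real.
\end{corollary}

\begin{proof}
For (a), derivations can be coded by reals, so derivability of $\gamma$ from $\Gamma_\sigma$ is a property of $\sigma$ definable in second-order arithmetic. By Tarski's theorem, truth is not. For (b), take $\Gamma_\sigma\cup\{\neg\gamma\}$, where $\sigma$ says that every real is constructible.
\end{proof}

The set in (b) is unsatisfiable in G\"odel's constructible universe, and becomes satisfiable when a Cohen real is added.

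\subsection{Discussion}

In the canonical model $M^c$ of K45$_n$, the formula $N_i\varphi$ holds at $w$ if $\varphi$ holds at all worlds $w'\notin\K_i(w)$ of $M^c$ with $\K_i(w')=\K_i(w)$. There the sets $\Obj_i(w)$ are always closed, so a world cannot code a function without this showing in its state. One existential quantifier is still available.

\begin{proposition}\label{canon}
If $n\ge2$ and $\Phi$ is countably infinite, then local consequence in $M^c$ from decidable sets of alternating formulas is $\Pi^1_1$-hard.
\end{proposition}

\begin{proof}
By \cite[Theorem 3.5 and Lemma 3.7]{HL}, $\obj_i$ maps the worlds $w'$ with $\K_i(w')=\K_i(w)$ bijectively onto $X_i$, and $\Obj_i(w)$ is closed. So $\A\,\true$ holds in $M^c$ exactly at the worlds whose state $x$ has $K(x)=X$. It follows that Lemma~\ref{ops}(a) holds in $M^c$ for each subformula $\A\theta$ of $\Lambda$ and of the $\val_{k,m}$, with the same sets $P(\theta)$. Hence Lemma~\ref{code}(a) holds there too. Moreover, every $f$ is coded by a world satisfying $\Lambda$: take a state $x$ with
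$K(x)=X\setminus\bigcup_k[g_k\wedge\beta_{f(k)}]$, which is a closed set.

Given a decidable tree $T\subseteq\Nat^{<\Nat}$, add to $\Lambda$ the formula $\neg\bigwedge_{k<|v|}\val_{k,v(k)}$ for each $v\notin T$. The resulting set has $\false$ as a local consequence iff $T$ has no infinite branch, which is a $\Pi^1_1$-complete condition.
\end{proof}

The third semantics of Halpern and Lakemeyer behaves differently. Every AX$'$-consistent set is satisfied in their extended canonical model \cite[Theorem 5.3]{HL}, so local consequence from a decidable set is r.e.\ there.

\section{Conclusion}\label{conclusion}

Halpern and Lakemeyer preferred their third semantics because of how it treats certain formulas, while acknowledging that intuitions about such formulas are uncertain. Our results give a reason for the same preference that does not rest on those intuitions. With infinitely many primitive propositions and at least two agents, it is the only one of the three that has a recursive proof system for local consequence from arbitrary sets of premises. For the $i$-set semantics as they define it, even one global premise is too many.

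We have not settled whether validity without premises is decidable under that semantics. Both of our proofs depend on the premises, the first to propagate marks to unbounded depth and the second to impose infinitely many conditions on one world. We also do not know the exact degree of global consequence from one formula, or whether it remains undecidable for a fixed finite set of primitive propositions.

\begin{thebibliography}{99}
\bibitem{AB} G. Aucher and V. Belle. Multi-agent only knowing on planet Kripke. In \emph{Proc.\ IJCAI}, 2015.
\bibitem{BL10} V. Belle and G. Lakemeyer. Multi-agent only-knowing revisited. In \emph{Proc.\ KR}, 2010. arXiv:1009.2041.
\bibitem{BL15} V. Belle and G. Lakemeyer. Only knowing meets common knowledge. In \emph{Proc.\ IJCAI}, 2015.
\bibitem{CPB} M. Cramer, S. Pollaci, and B. Bogaerts. Mathematical foundations for joining only knowing and common knowledge. In \emph{Proc.\ KR}, 2023. arXiv:2306.03267.
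\bibitem{DL} S. Demri and R. Lazi\'c. LTL with the freeze quantifier and register automata. \emph{ACM Transactions on Computational Logic}, 10(3), 2009. arXiv:cs/0610027.
\bibitem{FD} D. Fern\'andez-Duque. Tangled modal logic for spatial reasoning. In \emph{Proc.\ IJCAI}, 2011.
\bibitem{GKWZ} D. Gabelaia, A. Kurucz, F. Wolter, and M. Zakharyaschev. Non-primitive recursive decidability of products of modal logics with expanding domains. \emph{Annals of Pure and Applied Logic}, 142:245--268, 2006.
\bibitem{Hal} J. Y. Halpern. Reasoning about only knowing with many agents. In \emph{Proc.\ AAAI}, 1993.
\bibitem{HL95} J. Y. Halpern and G. Lakemeyer. Levesque's axiomatization of only knowing is incomplete. \emph{Artificial Intelligence}, 74:381--387, 1995.
\bibitem{HL} J. Y. Halpern and G. Lakemeyer. Multi-agent only knowing. \emph{Journal of Logic and Computation}, 11(1):41--70, 2001. arXiv:cs/0001015.
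\bibitem{HM} J. Y. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. \emph{Artificial Intelligence}, 54:319--379, 1992.
\bibitem{KKWZ} B. Konev, R. Kontchakov, F. Wolter, and M. Zakharyaschev. Dynamic topological logics over spaces with continuous functions. In \emph{Advances in Modal Logic}, volume 6, 2006.
\bibitem{KKV} C. Kupke, A. Kurz, and Y. Venema. Stone coalgebras. \emph{Theoretical Computer Science}, 327:109--134, 2004.
\bibitem{Lak} G. Lakemeyer. All they know: a study in multi-agent autoepistemic reasoning. In \emph{Proc.\ IJCAI}, 1993.
\bibitem{Lev} H. J. Levesque. All I know: a study in autoepistemic logic. \emph{Artificial Intelligence}, 42:263--309, 1990.
\bibitem{Rog} H. Rogers, Jr. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\bibitem{WS} A. Waaler and B. Solhaug. Semantics for multi-agent only knowing. In \emph{Proc.\ TARK}, 2005.
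\end{thebibliography}

\end{document}
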